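\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaAone}{Lemma A1}
\newtheorem*{lemmaAtwo}{Lemma A2}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cut}{1_\omega^{*}}

\begin{document}

\begin{center}
{\Large A short proof of local Riccati feedback stabilization}

\smallskip
{\Large for a Cahn--Hilliard type system}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Barbu, Colli, Gilardi and Marinoschi proved that the conserved phase field system with quartic potential, in dimension at most three, is locally exponentially stabilized by a finite dimensional Riccati feedback supported in an arbitrary open set. Their target is a stationary solution with sufficiently small gradient and Laplacian. We give a short, self-contained proof of this theorem, for the same feedback and in the same spaces. It rests on one energy identity, one completion of squares and one product inequality. Only the gradient of the target has to be small.

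\section{Introduction}

Let $\Omega\subset\R^d$, $d\le 3$, be a bounded connected open set with smooth boundary $\Gamma$. We study the controlled system
\begin{align}
\varphi_t-\Delta\bigl(-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta\bigr)&=\cut v
&&\text{in }(0,\infty)\times\Omega, \label{s1}\\
(\theta+l_0\varphi)_t-\Delta\theta&=\cut u
&&\text{in }(0,\infty)\times\Omega, \label{s2}
\end{align}
with the boundary and initial conditions
\begin{align}
\partial_n\varphi=\partial_n\Delta\varphi=\partial_n\theta&=0
&&\text{on }(0,\infty)\times\Gamma, \label{s3}\\
\varphi(0)=\varphi_0,\quad\theta(0)&=\theta_0
&&\text{in }\Omega. \label{s4}
\end{align}
For $u=v=0$ this is Caginalp's conserved phase field model \cite{Cag}, in which the Cahn--Hilliard equation \cite{CH} for the order parameter $\varphi$ is coupled to a heat equation for the temperature $\theta$. The constants $\nu,l_0,\gamma_0$ are positive and $F(\varphi)=(\varphi^2-1)^2/4$. The controls act through a nonnegative function $\cut\in C_0^\infty(\Omega)$, not identically zero, which is supported in a prescribed open set $\omega$.

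Fix a stationary solution $(\varphi_\infty,\theta_\infty)\in H^4(\Omega)\times H^2(\Omega)$ of the uncontrolled system. The problem is to choose $(v,u)$ as a function of the state so that nearby solutions converge to it exponentially. Barbu, Colli, Gilardi and Marinoschi \cite{BCGM} did this when $\nabla\varphi_\infty$ and $\Delta\varphi_\infty$ are small in $L^\infty(\Omega)$. They combined the separation of the unstable modes, which goes back to Triggiani \cite{Tri}, with a Riccati design of the kind used in \cite{BT,BW}. Our aim is a simpler proof of their theorem.

Marinoschi extended the result to a logarithmic potential \cite{M1} and to a viscous model \cite{M2}. Boundary feedbacks for the linearized system are studied in \cite{CGM}. Azmi, Fritz and Rodrigues \cite{AFR} obtain semiglobal stabilization to trajectories with an explicit feedback, but their actuators are spread over the whole domain. Badra and Takahashi \cite{BaT1,BaT2} give an abstract theory of finite dimensional stabilization for nonlinear parabolic systems, with other feedback laws. We are not aware of a second proof for the feedback of \cite{BCGM}.

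\subsection{Main result}

\paragraph{Functional framework.}
Let $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $\cH=H\times H$. Let $A=I-\Delta$ on $H$ with the Neumann condition, so that $D(A^{1/2})=V$. The state space is
\[
\Xi=D(A^{1/2})\times D(A^{1/4}),\qquad \Xi\subset\cH\subset\Xi',
\]
and $\langle\cdot,\cdot\rangle$ is the pairing of $\Xi'$ with $\Xi$. Set
\[
\alpha_0=\sqrt{\gamma_0/l_0},\qquad \gamma=\sqrt{\gamma_0l_0},\qquad
a=\frac1{|\Omega|}\int_\Omega(3\varphi_\infty^2-1)\,dx .
\]
The deviation from the target is $Y=(y,z)$, where
\begin{equation}\label{dev}
y=\varphi-\varphi_\infty,\qquad
z=\alpha_0\bigl(\theta-\theta_\infty+l_0(\varphi-\varphi_\infty)\bigr),
\end{equation}
and $Y_0$ is its initial value. We shall see that
\[
\cA=\begin{bmatrix}\nu\Delta^2-(a+\gamma^2)\Delta&\gamma\Delta\\ \gamma\Delta&-\Delta\end{bmatrix},
\qquad D(\cA)=D(A^2)\times D(A),
\]
is self-adjoint in $\cH$ and has an orthonormal basis of eigenvectors $e_j$, with eigenvalues $\lambda_1\le\dots\le\lambda_N\le0<\lambda_{N+1}\le\cdots$. Define $B:\R^N\to\Xi$, with adjoint $B^*:\Xi'\to\R^N$, and a quadratic form $q$ by
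\[
BW=\cut\sum_{j=1}^Nw_je_j,\qquad q(Y)=\|A^{3/2}y\|_H^2+\|A^{3/4}z\|_H^2 .
\]
In Proposition \ref{p:ric} we construct a bounded, symmetric, positive operator $R:\Xi\to\Xi'$ which solves the algebraic Riccati equation
\begin{equation}\label{ric}
2\langle RY,\cA Y\rangle+|B^*RY|^2=q(Y)
\qquad\text{for all }Y\in D(\cA)\text{ with }\cA Y\in\Xi .
\end{equation}
It is the only nonnegative symmetric solution (Lemma A2). It is also the operator of \cite{BCGM}, since both represent the optimal cost of the same control problem. The \emph{closed loop system} is \eqref{s1}--\eqref{s4} with
\begin{equation}\label{fb}
(\cut v,\ \alpha_0\cut u)=-BB^*RY .
\end{equation}

\begin{theorem}\label{t:main}
There are positive constants $\chi_0,\rho,k,C_P$, depending only on $\Omega$, $\cut$, $\nu$, $l_0$, $\gamma_0$ and $\|\varphi_\infty\|_{L^\infty(\Omega)}$, with the following property. If
\[
\|\nabla\varphi_\infty\|_{L^\infty(\Omega)}\le\chi_0,\qquad
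(\varphi_0,\theta_0)\in\Xi,\qquad \|Y_0\|_\Xi\le\rho,
\]
then the closed loop system has exactly one solution whose deviation satisfies
\begin{equation}\label{class}
Y\in C([0,\infty);\cH)\cap L^2\bigl(0,\infty;D(A^{3/2})\times D(A^{3/4})\bigr)\cap W^{1,2}(0,\infty;\Xi').
\end{equation}
Moreover $Y\in C([0,\infty);\Xi)$, and
\begin{equation}\label{decay}
\|Y(t)\|_\Xi\le C_Pe^{-kt}\|Y_0\|_\Xi\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

This contains the main result of \cite{BCGM}, Theorem 3.1 there, in which $\Delta\varphi_\infty$ is also assumed small. Its restatement in terms of $(\varphi,\theta)$, \cite[Theorem 1.1]{BCGM}, has to be read through the substitution \eqref{dev}; see Remark \ref{r:read}. The smallness assumption on the target is void in the following case.

\begin{corollary}
The feedback \eqref{fb} makes every constant stationary solution locally exponentially stable in $\Xi$.
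\end{corollary}

\subsection{Preliminaries and plan of the paper}

Put
\[
g=3\varphi_\infty^2-1-a,\qquad f(y)=gy+3\varphi_\infty y^2+y^3,\qquad \cG(Y)=(\Delta f(y),0),
\]
where $\Delta=I-A$ is regarded as a bounded operator from $V$ to $V'$. Then $F'(\varphi_\infty+y)-F'(\varphi_\infty)=ay+f(y)$. Subtract the stationary equations from \eqref{s1}--\eqref{s2} and multiply the second equation by $\alpha_0$. Since $\gamma=\alpha_0l_0=\gamma_0/\alpha_0$, the closed loop system becomes
\begin{equation}\label{cl}
Y'+\cA Y+BB^*RY=\cG(Y),\qquad Y(0)=Y_0 .
\end{equation}
A solution is required to satisfy this equation in $\Xi'$ for almost every $t$.

The proof in \cite{BCGM} tests \eqref{cl} with $RY$ in $\cH$. It therefore needs extra regularity of $R$, obtained from an adjoint system and the maximum principle, and $L^2$ bounds for the seven terms of $\Delta f(y)$. Existence then comes from Schauder's theorem, and uniqueness and decay each need a further set of estimates. We apply $R$ as a Lyapunov function only to regular solutions of linear equations, and we leave $\Delta f(y)$ unexpanded in $V'$. The steps are as follows.

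\begin{itemize}
\item[(i)] Shifting the $N$ unstable eigenvalues turns $\cA$ into a positive operator $L$, whose Cauchy problem is solved by an isometry. An explicit control produces this shift (Section 2.1).
\item[(ii)] Completing a square gives \eqref{ric}. This yields an estimate on $(0,\infty)$ for the linear closed loop system with a source in $\Xi'$ (Section 2.2).
\item[(iii)] A single Lipschitz estimate for $\cG$ gives existence, uniqueness and decay (Section 3).
\end{itemize}

The substitution \eqref{dev}, the operators $\cA$ and $B$, the cost functional and the use of analyticity to invert a Gram matrix all come from \cite{BCGM}. The other devices are classical as well: eigenvalue shifting \cite{Tri}, completion of squares in linear quadratic control \cite{Wil}, and Datko's passage from an integral bound to exponential decay \cite{Dat}. Maximal regularity on the half-line followed by a contraction is a standard scheme in parabolic stabilization; see \cite{BaT1,BaT2,LPT}. Our contribution is to arrange them so that the technical parts of \cite{BCGM} become unnecessary.

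\paragraph{Notation.}
We write $m=\|\varphi_\infty\|_{L^\infty(\Omega)}$ and $\chi=\|\nabla\varphi_\infty\|_{L^\infty(\Omega)}$. All constants, including those implicit in the two-sided bound $\simeq$, depend only on $\Omega,\cut,\nu,l_0,\gamma_0$ and $m$. Note that $-1\le a\le3m^2-1$. Since $g$ has mean zero and $\nabla g=6\varphi_\infty\nabla\varphi_\infty$, Poincar\'e's inequality gives
\begin{equation}\label{g}
\|g\|_{W^{1,\infty}(\Omega)}\le C\chi .
\end{equation}

\paragraph{Tools.}
The Leibniz rule and the embeddings $H^2(\Omega)\subset L^\infty(\Omega)$ and $V\subset L^4(\Omega)$ give
\begin{equation}\label{prod}
\|bw\|_V\le C\min\bigl\{\|b\|_{H^2(\Omega)},\|b\|_{W^{1,\infty}(\Omega)}\bigr\}\|w\|_V .
\end{equation}
We use the real analyticity of Laplace eigenfunctions in $\Omega$, and three textbook facts about positive definite self-adjoint operators $L,\Lambda$ in a Hilbert space $X$.
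\begin{itemize}
\item[(T1)] If $D(L)=D(\Lambda)$ and $\|LY\|\le C\|\Lambda Y\|$, then $\|L^sY\|\le C^s\|\Lambda^sY\|$ for $0\le s\le1$ (Heinz's inequality \cite{Hei}).
\item[(T2)] If $Y\in L^2(0,\infty;D(L))\cap W^{1,2}(0,\infty;X)$, then $Y\in C([0,\infty);D(L^{1/2}))$, and $\|L^{1/2}Y\|^2$ is absolutely continuous with derivative $2(Y',LY)_X$ (see \cite[Ch.~III, Lemma 1.2]{Tem}).
\item[(T3)] If $K$ is bounded on $X$, then $K-L$, with domain $D(L)$, generates a $C_0$-semigroup. The equations $U'+(L-K)U=h$ and $U'+LU=KU+h$ have the same mild solutions (see \cite[Section 3.1]{Paz}).
\end{itemize}

\section{Stabilization of the linear system}

Let $0=\mu_0<\mu_1\le\cdots$ be the Neumann eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_i$. On the plane $\phi_i\R^2\subset\cH$ the operator $\cA$ acts as $\mu_iM_i$, where
\[
M_i=\begin{bmatrix}\tau_i+\gamma^2&-\gamma\\-\gamma&1\end{bmatrix},
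\qquad \tau_i=\nu\mu_i+a=\det M_i .
\]
The larger eigenvalue of $M_i$ is at least $1$. Hence the smaller one, $\kappa_i$, satisfies
\begin{equation}\label{block}
-1\le\tau_i\le\kappa_i\le0\quad\text{if }\tau_i\le0,
\qquad
\kappa_i\ge\frac{\tau_i}{\tau_i+\gamma^2+1}\quad\text{if }\tau_i>0 .
\end{equation}
So $\cA$ has an orthonormal basis of eigenvectors, and $\lambda_j\to\infty$. Since $\tau_i\le0$ forces $\mu_i\le1/\nu$, we also have
\begin{equation}\label{low}
\lambda_1\ge-1/\nu,\qquad
e_1,\dots,e_N\in\cH_0:=\bigoplus_{\mu_i\le1/\nu}\phi_i\R^2 .
\end{equation}

From now on we assume $\chi\le\chi_1$, with $\chi_1\le1$ as in Lemma A1 of the Appendix. Then $\lambda_{N+1}\ge1/C$. In this section the assumption serves only to make the constants uniform; without it they would also depend on $\lambda_{N+1}$.

\subsection{A finite dimensional stabilizing control}

Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_N$, and put
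\[
L=\cA+cP,\qquad c=1+1/\nu .
\]
Then $Le_j=\ell_je_j$ with $\ell_j\ge\min\{1,\lambda_{N+1}\}\ge1/C$. For $s\in\R$ let $X_s$ be the completion of the span of all the $e_j$ in the norm
\[
\|Y\|_s^2=\|L^{s/4}Y\|_\cH^2=\sum_j\ell_j^{s/2}(Y,e_j)_\cH^2 .
\]
Both $L$ and $\cA$ map $X_{s+4}$ boundedly into $X_s$.

\begin{proposition}\label{p:scale}
The operator $\cA$ is self-adjoint, and $X_s=D(A^{s/2})\times D(A^{s/4})$ with equivalent norms for $0\le s\le4$. In particular $X_1=\Xi$, $X_{-1}=\Xi'$ and $q(Y)\simeq\|Y\|_3^2$. The vectors allowed in \eqref{ric} are those of $X_5$.
\end{proposition}

\begin{proof}
If $\cA Y=(h_1,h_2)$, then
\[
\nu\Delta^2y-a\Delta y=h_1+\gamma h_2,\qquad \Delta z=\gamma\Delta y-h_2 .
\]
Since $(1+\mu)^2\le C(1+|\nu\mu^2+a\mu|)$ for $\mu\ge0$, it follows that
\[
\|A^2y\|_H+\|Az\|_H\simeq\|\cA Y\|_\cH+\|Y\|_\cH\simeq\|LY\|_\cH .
\]
Thus $\cA$ is closed. Being symmetric with a basis of eigenvectors, it is self-adjoint. Now apply (T1), in both directions, to $L$ and $\Lambda=\operatorname{diag}(A^2,A)$.
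\end{proof}

We look for solutions in the Hilbert space
\[
\E=L^2(0,\infty;X_3)\cap W^{1,2}(0,\infty;X_{-1}),\qquad
\|Y\|_\E^2=\int_0^\infty\bigl(\|Y\|_3^2+\|Y'\|_{-1}^2\bigr)\,dt,
\]
and abbreviate $L^2(0,\infty;X)$ to $L^2(X)$. By (T2) with $X=X_{-1}$, every $Y\in\E$ is continuous with values in $X_1$, so $\E$ is exactly the class \eqref{class}. Expanding the square, we also get the energy identity
\begin{equation}\label{energy}
\frac{d}{dt}\|Y\|_1^2+\|Y\|_3^2+\|Y'\|_{-1}^2=\|Y'+LY\|_{-1}^2
\qquad\text{for a.e. }t>0 .
\end{equation}

\begin{proposition}\label{p:iso}
The map $Y\mapsto(Y(0),Y'+LY)$ is an isometry of $\E$ onto $X_1\times L^2(X_{-1})$. In particular,
\begin{equation}\label{trace}
\|Y(t)\|_1\le\|Y(t+\cdot)\|_\E\le\|Y\|_\E\qquad\text{for all }Y\in\E,\ t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
The function $\|Y\|_1^2$ and its derivative are integrable, so it tends to $0$ at infinity. Integrating \eqref{energy} shows that the map is an isometry, and hence has closed range. Solving the scalar equations $\xi_j'+\ell_j\xi_j=h_j$ shows that the range contains all data with finitely many nonzero components. Such data are dense.
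\end{proof}

Call a pair $(Y,W)\in\E\times L^2(\R^N)$ \emph{admissible} if
\begin{equation}\label{open}
Y'+\cA Y=BW .
\end{equation}

\begin{proposition}\label{p:open}
The range of $B$ lies in $X_5$, and $\|BW\|_1\le C|W|$. For every $Y_0\in X_1$ there is an admissible pair with
\[
Y(0)=Y_0,\qquad \|Y\|_\E+\|W\|_{L^2(\R^N)}\le C\|Y_0\|_1 .
\]
\end{proposition}

\begin{proof}
The space $\cH_0$ in \eqref{low} is finite dimensional, is independent of $\varphi_\infty$, and consists of functions analytic in $\Omega$. Hence $BW\in C_0^\infty(\Omega)^2\subset D(\cA^2)\subset X_5$ and $\|BW\|_1\le C|W|$. A nonzero element of $\cH_0$ cannot vanish on the open set $\{\cut>0\}$, so the form $\int_\Omega\cut|Y|^2dx$ is positive definite on $\cH_0$. The Gram matrix
\[
D=\Bigl(\int_\Omega\cut\,e_i\cdot e_j\,dx\Bigr)_{i,j\le N}
\]
is therefore invertible, with $|D^{-1}|\le C$.

Put $\xi_j(t)=e^{-\ell_jt}(Y_0,e_j)_\cH$ for $j\le N$, and $W=-cD^{-1}\xi$. Proposition \ref{p:iso} gives $Y\in\E$ with
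\[
Y'+LY=(I-P)BW,\qquad Y(0)=Y_0,
\]
together with the stated bound. Applying $P$ shows that $PY=\sum_{j\le N}\xi_je_j$. Hence $PBW=\sum_{j\le N}(DW)_je_j=-cPY$, and the last equation is \eqref{open}.
\end{proof}

\subsection{The Riccati feedback for the linear system}

The cost of an admissible pair is
\[
J(Y,W)=\int_0^\infty\bigl(q(Y)+|W|^2\bigr)\,dt .
\]

\begin{proposition}\label{p:ric}
There is a symmetric operator $R\in\mathcal L(X_1,X_{-1})$ such that
\begin{equation}\label{value}
\langle RY_0,Y_0\rangle=\min\{J(Y,W):(Y,W)\text{ admissible},\ Y(0)=Y_0\}\simeq\|Y_0\|_1^2
\end{equation}
for all $Y_0\in X_1$. It satisfies \eqref{ric}.
\end{proposition}

\begin{proof}
\emph{Step 1.} The admissible pairs form a closed subspace of $\E\times L^2(\R^N)$. On it, $J^{1/2}$ is an equivalent Hilbert norm, because $q(Y)\simeq\|Y\|_3^2$ and $Y'=BW-\cA Y$. The map $(Y,W)\mapsto Y(0)\in X_1$ is bounded by \eqref{trace} and onto by Proposition \ref{p:open}. Each of its fibres thus has a unique element of least cost, namely the one orthogonal to the kernel, and this element depends linearly on $Y_0$. So the minimum is a quadratic form in $Y_0$. Its upper bound follows from Proposition \ref{p:open} and its lower bound from \eqref{trace}. This defines $R$.

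\emph{Step 2.} We must show that the continuous function
\[
\Theta(Y)=q(Y)-2\langle RY,\cA Y\rangle-|B^*RY|^2
\]
vanishes on $X_5$. Let $Y_0\in X_5$, $T>0$ and $W\in L^2(0,T;\R^N)$. Since $B$ takes values in $X_5$, the solution
\[
Y(t)=e^{-t\cA}Y_0+\int_0^te^{-(t-s)\cA}BW(s)\,ds
\]
of \eqref{open} lies in $C([0,T];X_5)\cap W^{1,2}(0,T;X_1)$. We may therefore differentiate $\langle RY,Y\rangle$. Completing the square gives
\begin{multline}\label{square}
\int_0^T\bigl(q(Y)+|W|^2\bigr)dt+\langle RY(T),Y(T)\rangle-\langle RY_0,Y_0\rangle\\
=\int_0^T\bigl(\Theta(Y)+|W+B^*RY|^2\bigr)dt .
\end{multline}
The left side is always nonnegative: its first two terms are the cost of following $(Y,W)$ up to time $T$ and continuing optimally. Choose the constant control $W=-B^*RY_0$, divide by $T$ and let $T\to0$. This gives $\Theta(Y_0)\ge0$.

For the optimal pair starting at $Y_0$ the left side is nonpositive, because the cost of that pair after time $T$ is at least $\langle RY(T),Y(T)\rangle$. Hence $\int_0^T\Theta(Y)\,dt\le0$ for every $T$, and $\Theta(Y_0)\le0$.
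\end{proof}

The operator $K=cP-BB^*R$ has norm at most $C$ on $X_1$, and
\[
\cA+BB^*R=L-K .
\]

\begin{proposition}\label{p:lin}
There is a constant $M$ such that, for all $Y_0\in X_1$ and $h\in L^2(X_{-1})$, the problem
\[
Y'+(L-K)Y=h,\qquad Y(0)=Y_0
\]
has a unique solution $Y\in\E$, and $\|Y\|_\E\le M\bigl(\|Y_0\|_1+\|h\|_{L^2(X_{-1})}\bigr)$.
\end{proposition}

\begin{proof}
By (T3), $K-L$ with domain $X_5$ generates a semigroup $S(t)$ on $X_1$. Along an orbit $Y$ starting in $X_5$, \eqref{ric} and \eqref{value} give
\[
\frac d{dt}\langle RY,Y\rangle=-q(Y)-|B^*RY|^2\le-\frac1C\langle RY,Y\rangle .
\]
By \eqref{value} and density, $\|S(t)\|_{\mathcal L(X_1)}\le Ce^{-t/C}$.

Let $Z\in\E$ solve $Z'+LZ=h$ with $Z(0)=Y_0$, and set
\[
U(t)=\int_0^tS(t-s)KZ(s)\,ds .
\]
Young's convolution inequality gives $\|U\|_{L^2(X_1)}\le C\|Z\|_\E$. By (T3), $U$ is the mild solution of $U'+LU=K(U+Z)$ with $U(0)=0$. It therefore agrees, component by component, with the solution provided by Proposition \ref{p:iso}. Thus $U\in\E$ and
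\[
\|U\|_\E=\|K(U+Z)\|_{L^2(X_{-1})}\le C\|Z\|_\E .
\]
Then $Y=Z+U$ solves the problem and satisfies the estimate.

For a solution with zero data, \eqref{energy} gives $\frac d{dt}\|Y\|_1^2\le\|KY\|_{-1}^2\le C\|Y\|_1^2$. Hence $Y=0$, which proves uniqueness.
\end{proof}

\section{Feedback stabilization of the nonlinear system}

We begin with the only nonlinear estimate of the paper. Let $Y,\tilde Y\in X_2$ and put $\eta=\|Y\|_2+\|\tilde Y\|_2$, so that $y$ and $\tilde y$ have norm at most $C\eta$ in $H^2(\Omega)$. We have
\[
f(y)-f(\tilde y)=\bigl[g+3\varphi_\infty(y+\tilde y)+y^2+y\tilde y+\tilde y^2\bigr](y-\tilde y).
\]
Apply \eqref{prod} to one factor at a time, measuring $g$ and $\varphi_\infty$ in $W^{1,\infty}(\Omega)$, and $y$ and $\tilde y$ in $H^2(\Omega)$. By \eqref{g}, $\chi\le1$ and the boundedness of $\Delta:V\to V'$, we obtain
\begin{equation}\label{lip}
\|\cG(Y)-\cG(\tilde Y)\|_{-1}\le C(\chi+\eta+\eta^2)\,\|Y-\tilde Y\|_1 .
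\end{equation}
To integrate this in time, note that $\|Y\|_2^2\le\|Y\|_1\|Y\|_3$ by the Cauchy--Schwarz inequality. With \eqref{trace}, this gives for $Y\in\E$
\begin{equation}\label{L4}
\int_0^\infty\|Y\|_2^2\,dt\le C\|Y\|_\E^2,\qquad
\int_0^\infty\|Y\|_2^4\,dt\le\|Y\|_\E^4 .
\end{equation}

\begin{theorem}\label{t:abs}
There are positive constants $\chi_0,\rho_1,k$ such that, if $\chi\le\chi_0$ and $\|Y_0\|_1\le\rho_1$, then \eqref{cl} has a unique solution $Y\in\E$, and
\[
\|Y(t)\|_1\le2Me^{-kt}\|Y_0\|_1\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: existence.} Let $\mathcal B_r$ be the closed ball of $\E$ with centre $0$ and radius $r\le1$. By \eqref{lip}, \eqref{L4} and \eqref{trace},
\[
\|\cG(Y)-\cG(\tilde Y)\|_{L^2(X_{-1})}\le C_1(\chi+r)\|Y-\tilde Y\|_\E
\qquad\text{for }Y,\tilde Y\in\mathcal B_r .
\]
Here $Y-\tilde Y$ is measured in $L^2(X_1)$ in the term containing $\chi$, and in $L^\infty(0,\infty;X_1)$ in the terms containing $\eta$. Fix
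\[
r=\chi_0=\min\Bigl\{\chi_1,\frac1{4MC_1}\Bigr\},\qquad \rho_1=\frac r{2M}.
\]
For $Y\in\mathcal B_r$ let $\Psi(Y)$ be the solution in Proposition \ref{p:lin} with $h=\cG(Y)$. Then $\Psi$ has Lipschitz constant at most $1/2$. Since $\cG(0)=0$, we have, for any initial value $Y_0\in X_1$,
\begin{equation}\label{self}
\|\Psi(Y)\|_\E\le M\|Y_0\|_1+\tfrac12\|Y\|_\E .
\end{equation}
If $\|Y_0\|_1\le\rho_1$, then $\Psi$ is a contraction of $\mathcal B_r$ into itself. Its fixed point $Y$ solves \eqref{cl}.

\emph{Step 2: uniqueness.} Let $\tilde Y\in\E$ be another solution, of any size, and let $Z=Y-\tilde Y$. By \eqref{energy} and \eqref{lip},
\[
\frac d{dt}\|Z\|_1^2\le\|KZ+\cG(Y)-\cG(\tilde Y)\|_{-1}^2\le C(1+\eta^4)\|Z\|_1^2 .
\]
The function $\eta^4$ is integrable by \eqref{L4}, and $Z(0)=0$. Gronwall's lemma gives $Z=0$.

\emph{Step 3: decay.} For each $t\ge0$ the translate $Y(t+\cdot)$ lies in $\mathcal B_r$ and solves \eqref{cl} with initial value $Y(t)$. Put $\psi(t)=\|Y(t+\cdot)\|_\E^2$. By \eqref{trace}, and by \eqref{self} applied to the translate,
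\[
\|Y(t)\|_1^2\le\psi(t)\le4M^2\|Y(t)\|_1^2 .
\]
The definition of the norm of $\E$ now gives, almost everywhere,
\[
-\psi'\ge\|Y\|_3^2\ge\frac1C\|Y\|_1^2\ge2k\psi,\qquad k=\frac1{8CM^2}.
\]
Hence $\|Y(t)\|_1^2\le e^{-2kt}\psi(0)\le4M^2e^{-2kt}\|Y_0\|_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The substitution \eqref{dev} turns the closed loop system into \eqref{cl}. The class \eqref{class} is $\E$, and $\|\cdot\|_1\simeq\|\cdot\|_\Xi$ by Proposition \ref{p:scale}. The result follows from Theorem \ref{t:abs}.
\end{proof}

\begin{remark}\label{r:read}
In \cite[Theorem 1.1]{BCGM} the feedback and the class \eqref{class} are printed in terms of $(\varphi,\theta)$. They must be understood as in \cite[Theorem 3.1]{BCGM}, that is, for $(y,z)$ and with $u$ rescaled by $\alpha_0$. Indeed, a function tending to a nonzero state is not square integrable on $(0,\infty)$. Also, the time derivative in $L^2(D(A^{1/4})')$ is that of $\theta+l_0\varphi$. If $\theta_t$ belonged to this space too, so would $y_t$, and the trace theorem would force $y(0)\in D(A^{5/8})$. For the temperature alone, Theorem \ref{t:main} gives
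\[
\theta-\theta_\infty\in C([0,\infty);D(A^{1/4}))\cap L^2(D(A^{3/4}))\cap W^{1,2}(0,\infty;V').
\]
The decay estimate is printed there with $\|(\varphi_0,\theta_0)\|_\Xi$ on the right. That form follows from \eqref{decay}: the bound $\|Y_0\|_\Xi\le C\|(\varphi_0,\theta_0)\|_\Xi$ is clear for the zero target, and holds for any other target once $\rho$ is small compared with its norm.
\end{remark}

\section{Appendix}

The first lemma is the reason why the constants depend on the target only through $m$. The second justifies calling $R$ \emph{the} solution of the Riccati equation, and is not used elsewhere.

\begin{lemmaAone}
There is a constant $\chi_1\in(0,1]$ such that $\lambda_{N+1}\ge1/C$ whenever $\chi\le\chi_1$.
\end{lemmaAone}

\begin{proof}
Let $\tau_i^*=\nu\mu_i+3m^2-1$, and let $\delta$ be the least positive term of this sequence. By \eqref{g},
\[
0\le\tau_i^*-\tau_i=\max_{\overline\Omega}g\le C\chi .
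\]
Choose $\chi_1\le1$ with $C\chi_1\le\delta/2$. If $\tau_i>0$, then $\tau_i^*\ge\delta$, and so $\tau_i\ge\delta/2$. By \eqref{block}, every positive eigenvalue of every $M_i$ is at least $\delta/(\delta+2\gamma^2+2)$. Since $\mu_0M_0=0$, it follows that $\lambda_{N+1}\ge\mu_1\delta/(\delta+2\gamma^2+2)$.
\end{proof}

\begin{lemmaAtwo}
If $\tilde R\in\mathcal L(X_1,X_{-1})$ is symmetric and nonnegative and satisfies \eqref{ric}, then $\tilde R=R$.
\end{lemmaAtwo}

\begin{proof}
Let $Y_0\in X_5$. Identity \eqref{square} holds with $\tilde R$ in place of $R$ and with $\Theta=0$. Apply it to the optimal pair and let $T\to\infty$. Since $Y(T)\to0$ in $X_1$, we get $\langle RY_0,Y_0\rangle\ge\langle\tilde RY_0,Y_0\rangle$.

Next apply it to the solution of \eqref{open} with $W=-B^*\tilde RY$, which exists by (T3). As $\tilde R\ge0$, this pair has cost at most $\langle\tilde RY_0,Y_0\rangle$. It is therefore admissible, and $\langle RY_0,Y_0\rangle\le\langle\tilde RY_0,Y_0\rangle$. Density and polarization finish the proof.
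\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AFR} B. Azmi, M. Fritz, S.S. Rodrigues, Stabilization to trajectories of nonisothermal Cahn--Hilliard equations, ESAIM Control Optim. Calc. Var. 31 (2025), Paper No. 81.

\bibitem{BaT1} M. Badra, T. Takahashi, Stabilization of parabolic nonlinear systems with finite dimensional feedback or dynamical controllers: application to the Navier--Stokes system, SIAM J. Control Optim. 49 (2011), 420--463.

\bibitem{BaT2} M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, ESAIM Control Optim. Calc. Var. 20 (2014), 924--956.

\bibitem{BCGM} V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, Feedback stabilization of the Cahn--Hilliard type system for phase separation, J. Differential Equations 262 (2017), 2286--2334. Statements are quoted from arXiv:1606.09230.

\bibitem{BT} V. Barbu, R. Triggiani, Internal stabilization of Navier--Stokes equations with finite-dimensional controllers, Indiana Univ. Math. J. 53 (2004), 1443--1494.

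\bibitem{BW} V. Barbu, G. Wang, Feedback stabilization of semilinear heat equations, Abstr. Appl. Anal. 2003, no. 12, 697--714.

\bibitem{Cag} G. Caginalp, Conserved-phase field system: implications for kinetic undercooling, Phys. Rev. B 38 (1988), 789--791.

\bibitem{CH} J.W. Cahn, J.E. Hilliard, Free energy of a nonuniform system. I. Interfacial free energy, J. Chem. Phys. 28 (1958), 258--267.

\bibitem{CGM} P. Colli, G. Gilardi, I. Munteanu, Stabilization of a linearized Cahn--Hilliard system for phase separation by proportional boundary feedbacks, arXiv:1811.12662.

\bibitem{Dat} R. Datko, Extending a theorem of A.M. Liapunov to Hilbert space, J. Math. Anal. Appl. 32 (1970), 610--616.

\bibitem{Hei} E. Heinz, Beitr\"age zur St\"orungstheorie der Spektralzerlegung, Math. Ann. 123 (1951), 415--438.

\bibitem{LPT} I. Lasiecka, B. Priyasad, R. Triggiani, Maximal $L^p$-regularity for an abstract evolution equation with applications to closed-loop boundary feedback control problems, arXiv:2202.03249.

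\bibitem{M1} G. Marinoschi, A note on the feedback stabilization of a Cahn--Hilliard type system with a singular logarithmic potential, in: Solvability, Regularity, and Optimal Control of Boundary Value Problems for PDEs, Springer INdAM Ser. 22, Springer, 2017.

\bibitem{M2} G. Marinoschi, Internal feedback stabilization of a Cahn--Hilliard system with viscosity effects, Pure Appl. Funct. Anal. 3 (2018), 107--135.

\bibitem{Paz} A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, New York, 1983.

\bibitem{Tem} R. Temam, Navier--Stokes Equations: Theory and Numerical Analysis, North-Holland, Amsterdam, 1977.

\bibitem{Tri} R. Triggiani, On the stabilizability problem in Banach space, J. Math. Anal. Appl. 52 (1975), 383--403.

\bibitem{Wil} J.C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971), 621--634.

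\end{thebibliography}

\end{document}
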